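\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\voc}[1]{\mathbf{V}[#1]}
\DeclareMathOperator{\card}{card}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On common vocabulary of irreducible grammars for memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine how few nonterminal expansions can be shared by the
  irreducible grammars of two independent strings of length $n$, drawn
  from a nondegenerate memoryless source over a finite alphabet.
  Among transforms whose expected vocabulary size is of order $v$, the
  least expected common vocabulary has order
  $\sqrt{n/\log n}+v^3/n^2$, throughout the feasible range of $v$.
  Hence the proportionality of the two vocabularies, which
  D\k{e}bowski put forward as a hypothesis in 2007, can fail by a
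  factor of order $(n\log n)^{1/3}$ and by no more. It does hold in
  expectation for the shortest irreducible grammars. We also construct
  a transform whose common vocabulary is bounded in probability. The
  constructed transforms depend on the source.
\end{abstract}

\section{Introduction}

A grammar-based code represents a string by a context-free grammar
\cite{KY,Charikar}. The expansions of the nonterminals are often read
as words discovered in the data. It is natural to ask whether the same
words will be discovered in another sample from the same source. This
article answers the question for memoryless sources and the class of
irreducible grammar transforms.

Let $|G|$ be the Yang-Kieffer length of a grammar $G$, let $\voc{G}$
be its number of nonterminals, and let $\voc{G_1;G_2}$ count the
strings that are expansions of secondary nonterminals in both $G_1$
and $G_2$. D\k{e}bowski \cite[Theorems 3 and 4]{D07} proved that
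\begin{align}
  \label{Excess}
  |\Gamma(u)|+|\Gamma(w)|-|\Gamma(uw)|&\ge\voc{\Gamma(u);\Gamma(w)},
  \\
  \label{Root}
  \voc{G}&>\sqrt{|G|/2}-D-1,
\end{align}
where transform $\Gamma$ minimizes $|\cdot|$, grammar $G$ is
irreducible, and $D$ is the alphabet size. For an irreducible
transform $\Gamma$ and a memoryless source $(X_i)$, put
\begin{align*}
  U_n&:=\voc{\Gamma(X_{1:n});\Gamma(X_{n+1:2n})},
  \\
  M_n&:=\E U_n,\qquad V_n:=\E\voc{\Gamma(X_{1:n})}.
\end{align*}
The closing section of \cite{D07} proposes to combine (\ref{Excess})
and (\ref{Root}) into a lower bound of order $\sqrt{n/\log n}$ for the
excess code length. It leaves unproved the premise that $U_n$ has the
order of $\voc{\Gamma(X_{1:n})}$.

Later work concerns the grammar of a single string. Its vocabulary
size was related to mutual information in \cite{D11}, and a power law
for the vocabulary of irreducible grammars was inferred from
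(\ref{Root}) in \cite{Chaos}. Experiments with memoryless sources
appear in \cite{D22}, and entropy bounds for encoded irreducible
grammars in \cite{Ganczorz}. We know of no earlier nontrivial estimate
of $U_n$.

We settle the premise of \cite{D07} for every memoryless source with
$2\le D<\infty$ letters, all of positive probability.
\begin{enumerate}
\item[(i)] Every irreducible transform satisfies
  \begin{align}
    \label{Main}
    M_n=\Omega\bigl(\sqrt{n/\log n}+V_n^3/n^2\bigr).
  \end{align}
  For each feasible order of $V_n$, a transform adapted to the source
  attains this bound. In particular, (\ref{Root}) is tight up to a
  constant factor even on random strings.
\item[(ii)] Another irreducible transform adapted to the source has
  $P(U_n\ge x)=O(1/\log x)$ uniformly in $n$. No irreducible transform
  obeys such a bound with a power of the logarithm greater than one.
\item[(iii)] For the shortest irreducible grammars, $M_n$, $V_n$, and
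  the expected excess Yang-Kieffer length all have order $n/\log^2n$.
  Thus (\ref{Excess}) is also tight in expectation up to a constant
  factor.
\end{enumerate}

Section \ref{secPrelim} introduces weights of strings
(\ref{ssecWeights}), recalls irreducible grammars (\ref{ssecIrred}),
and constructs parsings without repeated digrams (\ref{ssecParse}).
Section \ref{secBounds} proves the lower bounds (\ref{ssecLower}),
treats the shortest grammars (\ref{ssecShortest}), and builds the
extremal transforms (\ref{ssecUpper}). Section \ref{secConclusion}
lists what remains open.

\section{Grammars and parsings of random strings}
\label{secPrelim}

Throughout, $X_1,X_2,\dots$ are independent and identically
distributed on $\mathbb{X}=\{0,\dots,D-1\}$, where $D\ge2$ and every
letter has positive probability. Logarithms are natural, $\lambda$ is
the empty string, and $n$ is sufficiently large. Constants, including
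those in $O(\cdot)$, $\Omega(\cdot)$, and $\asymp$, may depend on the
source.

\subsection{Weights and trees}
\label{ssecWeights}

Write $p(w):=P(X_{1:|w|}=w)$ and call $\iota(w):=-\log p(w)$ the
\emph{weight} of $w$. Let $a>0$ and $b$ be the least and the greatest
weight of a letter.

For $t>0$, let $T_t$ consist of the words of weight at least $t$ whose
proper prefixes have weight below $t$. This is a Tunstall dictionary
\cite{Tunstall}. Every infinite sequence has exactly one prefix in
$T_t$, so $\sum_{w\in T_t}p(w)=1$. The weights in $T_t$ lie in
$[t,t+b)$. The prefixes of words of $T_t$ form a full $D$-ary tree
$\bar T_t$, whose leaves are $T_t$ and which contains all words of
weight at most $t$. Hence
\begin{align}
  \label{Count}
  \card\{w:\iota(w)\le t\}\le\card\bar T_t\le 2e^{t+b}.
\end{align}
Summation over unit intervals of weight gives, for fixed
$0\le\mu<1<\mu'$,
\begin{align}
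  \label{Head}
  \textstyle\sum_{\iota(w)\le t}p(w)^{\mu}&=O(e^{(1-\mu)t}),
  \\
  \label{Tail}
  \textstyle\sum_{\iota(w)>t}p(w)^{\mu'}&=O(e^{(1-\mu')t}).
\end{align}

A \emph{repeat} is a substring with two occurrences, which may
overlap.
\begin{lemma}
  \label{lemRepeat}
  The same word of $T_t$ begins at two given positions $i<j$ with
  probability at most $e^{-t}$. Thus $X_{1:m}$ has a repeat of weight
  at least $t$ with probability at most $m^2e^{-t}$.
\end{lemma}
\begin{IEEEproof}
  Such a word is a prefix of the periodic sequence
  $X_{i:j-1}X_{i:j-1}\cdots$. It is therefore determined by
  $X_{i:j-1}$, which is independent of $X_j,X_{j+1},\dots$.
\end{IEEEproof}

\subsection{Irreducible grammars}
\label{ssecIrred}

We use admissible grammars, which have one rule per nonterminal and
generate a single string. Length $|G|$ is the total length of the
right-hand sides. Nonterminals other than the start symbol are
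\emph{secondary}, and their expansions form the \emph{vocabulary}. A
grammar is \emph{irreducible} \cite{KY} if
\begin{enumerate}
\item[(i)] different nonterminals have different expansions and all
  right-hand sides have length at least two,
\item[(ii)] the right-hand sides use every secondary nonterminal at
  least twice,
\item[(iii)] no digram, i.e., pair of adjacent symbols, has two
  nonoverlapping occurrences in the right-hand sides.
\end{enumerate}
Every string of length $n\ge2$ has an irreducible grammar, and all
such grammars have length $O(n/\log n)$ \cite{KY}. An
\emph{irreducible transform} $\Gamma$ selects one of them for each
string. By (i), we may identify nonterminals with their expansions.

By (ii), each secondary nonterminal labels at least two nodes of the
derivation tree, and these nodes span disjoint intervals. Let $\pi_w$
be the probability that $w$ lies in the vocabulary of
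$\Gamma(X_{1:n})$. Then
\begin{align}
  \label{Pi}
  \pi_w\le n^2p(w)^2,\quad
  \sum_w\pi_w=V_n-1,\quad
  \sum_w\pi_w^2=M_n.
\end{align}

Let $S$ be the union of $\mathbb{X}$ and the vocabulary of
$\Gamma(X_{1:n})$. The start rule parses $X_{1:n}$ into \emph{phrases}
$y_1,\dots,y_N\in S$, and the pairs $(y_{2i-1},y_{2i})$ are distinct.
By Lemma \ref{lemRepeat}, with probability at least $1-1/n$,
\begin{align}
  \label{Typical}
  \max_{w\in S}\iota(w)\le3\log n,\qquad
  N\ge N_0:=\frac{an}{3\log n}.
\end{align}

\subsection{Parsings without repeated digrams}
\label{ssecParse}

We need two methods of parsing. The first one moves approximately
prescribed cuts. Consider a string of length $n$ and nonempty sets of
cut positions $J_0=\{0\},J_1,\dots,J_r=\{n\}$ with
$\max J_{i-1}<\min J_i$. A choice of cuts $c_i\in J_i$ gives phrases
$y_1,\dots,y_r$. Call digram $(y_i,y_{i+1})$ \emph{free} if one of
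$J_{i-1},J_i,J_{i+1}$ has at least $1000$ elements. Its \emph{hull} is
the interval from $\min J_{i-1}$ to $\max J_{i+1}$. Its \emph{core} is
the substring from $\max J_{i-1}$ to $\min J_{i+1}$.

\begin{lemma}
  \label{lemCuts}
  Suppose that the core of each free digram has at most six
  occurrences lying within hulls of free digrams. Then some choice of
  cuts makes the free digrams pairwise distinct.
\end{lemma}
\begin{IEEEproof}
  Choose the cuts independently and uniformly. Equality of free
  digrams number $i<j$ implies
  \[
    c_i-c_{i-1}=c_j-c_{j-1},\qquad c_{i+1}-c_i=c_{j+1}-c_j.
  \]
  Each of $c_{i-1},c_i,c_{i+1}$ has a nonzero coefficient in one of
  these equations. Hence this event has probability at most $1/1000$.

  A letter lies in at most three hulls, so a free digram can equal at
  most $18$ other free digrams. An event depends on at most six cuts,
  and a cut affects at most three digrams. Thus an event shares a cut
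  with at most $324$ possible events, itself included. Since
  $324e/1000<1$, the symmetric Lov\'asz local lemma
  \cite[Corollary 5.1.2]{AS} shows that all the events can be avoided.
\end{IEEEproof}

The second method works with a dictionary so small that the number of
available digrams is only a constant multiple of the number of
phrases. It shortens a phrase until the digram becomes new. This is a
form of parking on trees, cf.\ \cite{LP}. The arrivals are dependent
here, since the letters removed from one phrase begin the next.

\begin{lemma}
  \label{lemPark}
  There is a constant $K$ with the following property. If
  $K\sqrt{n/\log n}\le e^t\le n^{0.6}$ then, with probability
  $1-O(1/n)$, string $X_{1:n}$ has a parsing into words of $\bar T_t$
  such that
  \begin{enumerate}
  \item[(i)] all digrams are distinct,
  \item[(ii)] the last twenty phrases have weights in $[t/300,t/5]$
    and the other phrases have weights at least $0.99t$,
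  \item[(iii)] each word of $T_t$ is a phrase at least twice within
    the first half of the string.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  We choose a small constant $\epsilon$ first and a large $K$
  afterwards. Put $\theta:=e^{-t}$ and
  $\kappa_k:=\epsilon^{1+k/10}/\theta$.

  Parse the infinite sequence $X_1X_2\cdots$, starting with
  $y_0=r_0=\lambda$. In step $i$, read the prefix $\ell_i\in T_t$ of
  the unparsed part. Let phrase $y_i$ be the longest prefix of
  $\ell_i$ for which digram $(y_{i-1},y_i)$ has not been used yet, and
  write $\ell_i=y_ir_i$. We call this step an \emph{arrival} at
  $(y_{i-1},\ell_i)$. Pair $(y,r)$ \emph{overflows} once it has
  occurred as $(y_i,r_i)$, $i\ge1$, more than $\kappa_{|r|}$ times.
  Stop at the first overflow or after $N^*:=\lceil2bn/t\rceil$ steps,
  whichever comes first.

  Before an overflow we have $\kappa_{|r_i|}\ge1$, so
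  $|r_i|\le10t/\log(1/\epsilon)$. For small $\epsilon$ this gives
  $\iota(r_i)\le t/100$ and $\iota(y_i)\ge0.99t$. Hence every
  performed step yields a nonempty phrase. Given the earlier steps,
  $\ell_i$ equals $\ell\in T_t$ with probability $p(\ell)/p(r_{i-1})$
  if $r_{i-1}$ is a prefix of $\ell$, and with probability zero
  otherwise.

  We use a standard bound. If the conditional probabilities of a
  sequence of adapted events always sum to at most $\Lambda$, then
  the number $Y$ of events that occur satisfies
  $\E\xi^Y\le e^{(\xi-1)\Lambda}$ for $\xi\ge1$. Therefore
  \begin{align}
    \label{Chernoff}
    P(Y\ge s)\le(e\Lambda/s)^s,\qquad s\ge\Lambda.
  \end{align}
  For arrivals at a fixed $(z,\ell)$ we may take $\Lambda=\epsilon$.
  Indeed, $z=\lambda$ occurs only in the first step. For other $z$,
  at most one prefix $r$ of $\ell$ satisfies $zr\in T_t$, so the sum
  is at most $\kappa_{|r|}\theta e^{b|r|}\le\epsilon$.

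  \emph{Overflow with $r\ne\lambda$.} Such an overflow of $(y,r)$
  involves $m:=\lfloor\kappa_{|r|}\rfloor+1$ steps. Their preceding
  phrases $z_1,\dots,z_m$ are distinct, since no digram is used twice.
  Let $H_k$ be the largest subtree of $\bar T_t$ rooted at $y$ such
  that digram $(z_k,u)$ has been used for every $u\in H_k$. It
  contains the path from $y$ to $yr$, so it has at least $|r|+1$
  nodes. If $u\in H_k$ and $(z_k,u)$ was produced in step $j$, then
  all longer prefixes of $\ell_j$ had already followed $z_k$, whence
  $\ell_j\in H_k$. Thus $\{z_k\}\times H_k$ has received at least
  $\card H_k$ arrivals.

  For fixed $z_k$ and fixed subtrees of total size $s$, this has
  probability at most $(e\epsilon)^s$ by (\ref{Chernoff}). At most
  $2^{Dj}$ subtrees with $j$ nodes are rooted at $y$. Put
  $\rho:=2^De\epsilon\le1/2$. For small $\epsilon$, the probability of
  the overflow is at most
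  \begin{align*}
    \binom{\card\bar T_t}{m}\bigl(2\rho^{|r|+1}\bigr)^m
    &\le\left(\frac{4e^{b+1}\rho^{|r|+1}}{\epsilon^{1+|r|/10}}\right)^m
    \\
    &\le\epsilon^{|r|m/2}\le\theta^4.
  \end{align*}
  The last inequality holds because either
  $\epsilon^{|r|/2}\le\theta^4$ or $m>\epsilon\theta^{-0.2}$.

  \emph{Overflow with $r=\lambda$.} An overflow of $(\ell,\lambda)$
  requires more than $\kappa_0$ steps with $\ell_i=\ell$. The
  conditional probabilities of these events sum to at most
  \[
    N^*\theta+\card\bar T_t\sum_{k\ge1}\kappa_k\theta e^{bk}
    \le\kappa_0/10
  \]
  for small $\epsilon$ and large $K$, since $N^*\theta^2=O(K^{-2})$.
  By (\ref{Chernoff}), the overflow has probability at most
  $(e/10)^{\kappa_0}\le\theta^4$.

  There are $O(t/\theta)$ pairs $(y,r)$ and $t\theta^3=O(1/n)$. So
  with probability $1-O(1/n)$ nothing overflows, and the $N^*$ phrases
  cover $X_{1:n}$.

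  \emph{Use of the leaves.} Let $L=O(\log n)$ be the greatest length
  of a leaf. A pair $(z,\ell)$ receives at most $L$ arrivals, and the
  first of them produces phrase $\ell$. The first
  $N_1:=\lfloor an/(4t)\rfloor$ phrases lie in the first half of
  $X_{1:n}$, and at least $N_1/L=\Omega(n/\log^2n)$ of them have
  $r_i=\lambda$. The leaves read just after such steps are independent
  with law $p$ (continue this sequence by fresh samples after
  stopping). Each leaf has probability $\Omega(n^{-0.6})$. By the
  Chernoff bound, except with probability $O(1/n)$, each leaf is read
  more than $L$ times in the first $N_1$ steps. It is then read after
  two different phrases, which gives (iii).

  Finally, merge the last phrase that lies wholly in $X_{1:n}$ with
  the remaining letters of $X_{1:n}$. The result has weight
  $\omega\in[0.99t,2t+2b]$. Cut it into pieces of weights
  $i\omega/210+O(1)$, $i=1,\dots,20$. Each piece differs from all
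  other phrases, so (i) and (ii) hold.
\end{IEEEproof}

\section{Bounds for the common vocabulary}
\label{secBounds}

\subsection{Lower bounds for all irreducible transforms}
\label{ssecLower}

A large vocabulary need not be shared, since it may consist of
improbable words. We therefore replace the count in (\ref{Root}) by
the weighted count
\[
  Z:=\textstyle\sum_{w\in S}p(w)^{3/4}.
\]

\begin{lemma}
  \label{lemZ}
  Let $\Gamma$ be an irreducible transform. Then
  $(\E Z)^4=O(1+M_n)$. Moreover, for each $A>0$ there is $c>0$ such
  that, with probability $1-o(1)$, inequality
  $\voc{\Gamma(X_{1:n})}\le An/\log^2n$ implies
  \[
    Z^4\ge c\max\bigl\{e^{\iota(X_{1:n})/N},\sqrt{n/\log n}\bigr\}.
  \]
\end{lemma}
\begin{IEEEproof}
  Split $\sum_w\pi_wp(w)^{3/4}$ at weight $t=\log(2+M_n)$. Formulas
  (\ref{Head})--(\ref{Pi}) and the Cauchy-Schwarz inequality give
  $\E Z=O(e^{t/4}+M_n^{1/2}e^{-t/4})$, which is the first claim.

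  Fix $S$, $N$, and a constant $R\ge2$. The concatenations $x$ of $N$
  words of $S$ satisfy $\sum_xp(x)^{3/4}\le Z^N$. Those with
  $p(x)^{1/4}\le(RZ)^{-N}$ therefore have total probability at most
  $R^{-N}$. Under (\ref{Typical}) and the assumed bound on the
  vocabulary size, (\ref{Count}) leaves at most $e^{4An/\log n}$
  candidates for $S$. Take $\log R>12A/a$ and sum over $S$ and
  $N\ge N_0$. Outside an event of probability $o(1)$, we obtain
  \[
    (RZ)^4>e^{I/N},\qquad I:=\iota(X_{1:n}).
  \]
  Next, the $m=\lfloor N/2\rfloor$ pairs $(y_{2i-1},y_{2i})$ are
  distinct, and $I/m=2I/N+o(1)$. By Jensen's inequality,
  \[
    Z^2\ge\sum_{i=1}^mp(y_{2i-1}y_{2i})^{3/4}
    \ge me^{-3I/(4m)}=\Omega(NZ^{-6}).
  \]
  Hence $Z^8=\Omega(N_0)$.
\end{IEEEproof}

\begin{theorem}
  \label{thMean}
  There is $c>0$, depending only on the source, such that for all
  large $n$ every irreducible transform satisfies
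  \[
    M_n\ge c\bigl(\sqrt{n/\log n}+V_n^3/n^2\bigr).
  \]
  \emph{Remark:} It follows that $V_n/M_n=O((n\log n)^{1/3})$.
\end{theorem}
\begin{IEEEproof}
  A long string repeats some digram, so $V_n\ge2$ and
  $\sum_w\pi_w\ge V_n/2$. Let $e^t=Cn^2/V_n$ for a large constant $C$.
  By (\ref{Tail}) and (\ref{Pi}), words of weight above $t$ contribute
  at most $V_n/4$ to this sum. The Cauchy-Schwarz inequality for the
  other words gives $V_n^2/16\le2e^{t+b}M_n$. Thus
  $M_n=\Omega(V_n^3/n^2)$, which suffices if $V_n\ge n^{5/6}$.

  Otherwise $\voc{\Gamma(X_{1:n})}\le n/\log^2n$ with probability
  $1-o(1)$ by Markov's inequality. Lemma \ref{lemZ} then yields
  $M_n=\Omega(\sqrt{n/\log n})$.
\end{IEEEproof}

The second bound concerns the tail of $U_n$.

\begin{theorem}
  \label{thTail}
  For every irreducible transform and every $\gamma>1$,
  \[
    \lim_{n\to\infty}\,\sup_{x\ge2}\,(\log x)^\gamma P(U_n\ge x)=\infty.
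  \]
\end{theorem}
\begin{IEEEproof}
  Write $\gamma=1+4\epsilon$ and suppose that the supremum is bounded
  along a subsequence of $n$. We will show that the vocabulary is then
  too sparse to parse a random string.

  Let $k\ge2$ be an integer and let $\nu$ be a probability measure on
  words, with atoms at most $1/(k^2x)$. Call a vocabulary \emph{large}
  if its measure is at least $2/k$. It then has at least $x$ elements.
  Join two large vocabularies by an edge if they share fewer than $x$
  words. There is no clique of size $k$, since its union would have
  measure at least $2-\binom k2/k^2>1$. By the Motzkin-Straus theorem
  \cite{MS}, two independent and identically distributed vertices of
  such a graph are adjacent with probability at most $1-1/(k-1)$.
  Hence
  \[
    P(\text{the vocabulary is large})^2\le kP(U_n\ge x).
  \]
  For $k=\lceil l^{1+2\epsilon}\rceil$ and $x=e^{l/2}$, the vocabulary
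  is thus large with probability $O(l^{-\epsilon})$.

  Apply this to each $l=2^j\ge l_0$, with $\nu$ proportional to $p$ on
  $\{w:l\le\iota(w)<2l\}$. The sum of $p$ over this set lies between
  $1$ and $O(l)$. Apply it also to $l=\log n$, with $\nu$ uniform on
  $\{w:\iota(w)\le\log n+\beta\}$, where constant $\beta\ge b$ will be
  chosen below. This set has between $n$ and $2e^{\beta+b}n$ elements.
  If constant $l_0$ is large enough, the conditions on atoms hold and,
  with probability at least $1/2$, the vocabulary is large for none of
  these measures. Assume this event and (\ref{Typical}).

  Call a word \emph{light} if its weight is below $\frac13\log n$,
  \emph{heavy} if its weight exceeds $\log n+\beta$, and \emph{middle}
  otherwise. The sum of $p$ over the light words of $S$ is at most a
  constant $C_0\ge1$ that does not depend on $\beta$. The sum over the
  middle words of $S$ is $o(1)$. The set $S'$ of light and middle
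  words of $S$ has $O(n/\log^{1+2\epsilon}n)$ elements, so it is one
  of $e^{o(n/\log n)}$ candidates. There are only $O(n^{2/3})$ pairs
  of light words, so at least $N/3$ phrases are not light.

  Let $\sigma(y):=\iota(y)-\log n$. Every heavy phrase has a disjoint
  copy on its left or on its right. Reversal preserves $p$, so at the
  cost of a factor of two in probability we may assume that the heavy
  phrases with a left copy carry at least half of the sum of $\sigma$
  over all heavy phrases. Give them values $p(y)e^{\sigma(y)/4}$. Give
  the other heavy phrases values $p(y)e^{-\sigma(y)/4}$, and all
  remaining phrases values $p(y)$. The product of the values is at
  least $p(X_{1:n})$.

  Fix $S'$ and the preceding phrases, and sum the values of the
  possible next phrases of each of the four types. Light phrases give
  at most $C_0$ and middle phrases give $o(1)$. Heavy phrases with a
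  left copy give $O(e^{-3\beta/4})$, since each of at most $n$
  starting points of the copy contributes $O(e^{-3\beta/4}/n)$. The
  other heavy phrases give $O(e^{-\beta/4})$ by (\ref{Tail}). For
  fixed $S'$ and $N$, the strings in question therefore have total
  probability at most
  \[
    (4C_0)^N\bigl(C_1e^{-\beta/4}\bigr)^{N/3},
  \]
  where $C_1$ does not depend on $\beta$. Choose $\beta$ to make this
  at most $2^{-N}$. Summing over $S'$ and $N\ge N_0$ gives $o(1)$ for
  an event of probability at least $1/2-1/n$, a contradiction.
\end{IEEEproof}

\subsection{The shortest grammars}
\label{ssecShortest}

Let $g(w)$ be the least length of an admissible grammar for $w$. An
irreducible grammar attains it \cite[Lemma 1]{D07}. For such grammars
the two vocabularies are comparable.

\begin{theorem}
  \label{thShortest}
  If $\Gamma$ is irreducible and $|\Gamma(\cdot)|=g(\cdot)$, then
  \[
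    M_n\asymp V_n\asymp2\E g(X_{1:n})-\E g(X_{1:2n})
    \asymp\frac{n}{\log^2n}.
  \]
\end{theorem}
\begin{IEEEproof}
  Write $m:=n/\log^2n$, $t:=\log m$, $I:=\iota(X_{1:n})$,
  $g:=g(X_{1:n})$, and $V:=\voc{\Gamma(X_{1:n})}$. Parse $X_{1:n}$
  into words of $T_t$ and a remainder, and define each needed node of
  $\bar T_t$ as its parent followed by a letter. This shows that
  \begin{align}
    \label{GUpper}
    g\le I/t+O(m)=O(m\log n).
  \end{align}

  At most $R(g,V):=\binom gV(V+D)^g/(V-1)!$ strings have an
  irreducible grammar with given $g$ and $V$. Indeed, the numerator
  bounds the number of lists of rules, and renaming the secondary
  nonterminals turns one grammar into $(V-1)!$ different lists. A
  union bound over $g,V\le n$ gives $p(X_{1:n})\ge n^{-4}/R(g,V)$ with
  probability at least $1-n^{-2}$. On this event,
  \begin{align}
    \label{GLower}
    I\le g\log(V+D)+V\log(e^2g/V^2)+5\log n.
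  \end{align}
  If $V=xm$ with $x\ge1$, the middle term is at most
  $-\frac12xm\log n$. Then (\ref{GUpper}) and (\ref{GLower}) give
  $x=O(\log2x)$. Hence $V=O(m)$ on this event, and $M_n\le V_n=O(m)$.

  Since $N\le g$ and $I\ge an$, (\ref{GUpper}) gives $I/N\ge t-O(1)$.
  Lemma \ref{lemZ} now yields $M_n=\Omega(m)$. By (\ref{Excess}), the
  expected excess length is $\Omega(m)$ too.

  The middle term of (\ref{GLower}) never exceeds $2\sqrt g$, so
  $V=O(m)$ also gives $g\ge I/t-O(m)$. Consequently,
  \[
    \E g(X_{1:n})=\frac{n\,\E\iota(X_1)}{\log(n/\log^2n)}+O(m).
  \]
  Comparing $n$ with $2n$ bounds the expected excess by $O(m)$.
\end{IEEEproof}

\subsection{Transforms with a small common vocabulary}
\label{ssecUpper}

To attain (\ref{Main}), we parse most of the string with a fixed
dictionary and enlarge the vocabulary by long accidental repeats. Few
of these are repeats in another sample.

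\begin{theorem}
  \label{thSharp}
  Let $v=v(n)$ satisfy $\sqrt{n/\log n}\le v\le n/\log n$. There is an
  irreducible transform, depending on the source, such that
  \[
    V_n\asymp v,\qquad M_n\asymp\sqrt{n/\log n}+v^3/n^2.
  \]
  \emph{Remark 1:} This covers all feasible orders of $V_n$, by
  Theorem \ref{thMean} and $M_n\le V_n=O(n/\log n)$. In view of
  (\ref{Typical}), the least $v$ attains (\ref{Root}) in expectation
  up to a constant factor.
  \\
  \emph{Remark 2:} For $v=n^{5/6}(\log n)^{-1/6}$ we obtain
  $V_n/M_n\asymp(n\log n)^{1/3}$.
\end{theorem}
\begin{IEEEproof}
  Take $K$ from Lemma \ref{lemPark} and put
  \begin{align*}
    \bar v&:=\max\{v,n^{0.8}\},\qquad e^s:=n^2/\bar v,
    \\
    e^t&:=\min\bigl\{n^{0.6},\max\{K\sqrt{n/\log n},v^3/n^2\}\bigr\}.
  \end{align*}
  Then $s/\log n\in[1,1.2]$, $t/\log n\in[0.49,0.6]$, and $e^t=O(v)$.
  We split each word $z\in T_s$ as follows.
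  \begin{enumerate}
  \item[I.] If $v\le n^{13/15}$, write $z=z'\ell z''$ with
    $z'\in T_{(s-t)/2}$ and $\ell\in T_t$. Here
    $e^t\ge\bar v^3/n^2$, so
    \begin{align}
      \label{Pieces}
      p(z'\ell),\ p(\ell z'')\le e^{b-(s+t)/2}\le e^b/v.
    \end{align}
  \item[II.] If $v>n^{13/15}$, write $z=\ell z''$ with $\ell\in T_t$.
    Here $t=0.6\log n$ and $s<17t/9$.
  \end{enumerate}
  In both cases the side pieces $z'$, $z''$ have weights in
  $[0.3t,0.9t]$, and $ve^{-1.9t}\le n^{-0.06}$.

  \emph{Finding repeats.} For a small constant $\delta>0$, put
  \[
    W:=\left\lceil\tfrac{300}{a}\log n\right\rceil,\quad
    q:=9W^2e^{-s},\quad
    Q:=\lfloor\delta\sqrt{v/q}\rfloor.
  \]
  We have $3WQ\le\delta n$, $Qq=O(\delta)$, and $Q^2q\sim\delta^2v$.
  Fix $Q$ disjoint \emph{windows} of length $3W$ in the third quarter
  of $X_{1:n}$. A window is \emph{plain} if it has no repeat of weight
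  at least $\frac12\log n$. By Lemma \ref{lemRepeat}, this has
  probability $1-o(1)$. Two windows \emph{match} if their middle
  thirds contain a common word of $T_s$. The lexicographically first
  such word is the \emph{label} of the pair.

  Given one window, another shares with it a substring of weight at
  least $y$ with probability at most $9W^2e^{-y}$. In particular, they
  match with probability at most $q$.

  If the given window is plain, they match with probability
  $\Omega(q)$. To see this, let $i,j$ range over the first
  $\lfloor W/2\rfloor$ positions of a middle third. Let $E_{ij}$ be
  the event that the word of $T_s$ beginning at $i$ in the given
  window begins at $j$ in the other, and that the two preceding
  letters differ. Then $P(E_{ij})\ge e^{-s-2b}$. Suppose that distinct
  events $E_{ij}$ and $E_{i'j'}$ hold, $j\le j'$, and that their words
  overlap in the other window in a string of weight at least $s/2$.
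  Plainness forces $i'-i=j'-j>0$. The letters preceding $i'$ and $j'$
  then agree, which is excluded. So each intersection of two events
  has probability at most $e^{-3s/2}$, and Bonferroni's inequality
  gives the claim.

  Call a matching pair \emph{good} if
  \begin{enumerate}
  \item[(a)] both windows are plain,
  \item[(b)] neither matches a third window,
  \item[(c)] neither shares a substring of weight at least $1.9t$ with
    a window of a disjoint matching pair,
  \item[(d)] in case I, its label shares neither $(z',\ell)$ nor
    $(\ell,z'')$ with the label of a disjoint matching pair.
  \end{enumerate}
  A given pair matches and violates (a) with probability $o(q)$.
  Conditionally on its two windows, (b) fails with probability at most
  $2Qq=O(\delta)$, and (c) fails with probability at most
  $18W^2e^{-1.9t}Q^2q=o(1)$. Another pair has label $z$ with
  probability at most $W^2p(z)^2\le qp(z)$. Hence, by (\ref{Pieces}),
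  (d) fails with probability at most $2e^bQ^2q/v=O(\delta^2)$. For
  small $\delta$, the expected number of good pairs is therefore of
  order $Q^2q\asymp v$. By (b), good pairs are disjoint and have
  distinct labels.

  \emph{Inserting the repeats.} If $X_{1:n}$ has no parsing as in
  Lemma \ref{lemPark}, output any irreducible grammar. Otherwise fix
  such a parsing. In each window of a good pair, remove the cuts
  farther than $W/2$ from both ends, and make an occurrence of the
  label in the middle third a phrase. This leaves two gaps, each of
  weight at least $250t$.

  Divide the weight $\omega$ of a gap into
  $\lfloor\omega/(0.96t)\rfloor$ equal parts. For each inner division
  point, allow all cuts within weight $t/200$ of it. Their number
  tends to infinity with $n$. Keep all other cuts fixed. The new
  phrases in the gaps have weights in $[0.95t,0.98t]$, so they belong
  to $\bar T_t$ and differ from all old phrases.

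  The free digrams are exactly those containing such a phrase. Their
  hulls lie in windows of good pairs, since old phrases have length at
  most $W/100$. Their cores have weight at least $1.9t$. By (a) and
  (c), each core occurs at most twice in these windows. Lemma
  \ref{lemCuts} makes the free digrams distinct. The other digrams
  come from the old parsing, so all digrams are distinct.

  \emph{The grammar.} Use this parsing as the start rule. Define every
  word of $\bar T_t$ of length at least two as its parent followed by
  a letter. Define the label of each good pair by its splitting in
  case I or II. Inner nodes of the tree are used by their $D$
  children, leaves are used twice by Lemma \ref{lemPark}(iii), and
  labels are used in their two windows.

  The digrams in the tree rules are distinct, and they are the only
  digrams containing a terminal. The digrams in the label rules are
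  distinct by (d) in case I, and because they spell the labels in case
  II. Each of them contains a piece of weight in $[0.3t,0.9t]$, which
  no digram of the start rule does. So the grammar is irreducible.

  The exceptional strings contribute $O(1)$ to $V_n$ and $M_n$. Since
  $e^t=O(v)$, we have $V_n\asymp v$. By (\ref{Pi}),
  \begin{align*}
    M_n&\le\card\bar T_t+\textstyle\sum_{z\in T_s}n^4p(z)^4+O(1)
    \\
    &=O(e^t+\bar v^3/n^2)=O\bigl(\sqrt{n/\log n}+v^3/n^2\bigr).
  \end{align*}
  Theorem \ref{thMean} supplies the opposite bound.
\end{IEEEproof}

The lower bound on the mean need not reflect a typical pair of
samples. The next transform uses only words of weight close to one of
$t,t/2,t/4,\dots$, where $t$ varies with the input. Halving of words
is borrowed from the multilevel pattern matching code \cite{MPM}.

\begin{theorem}
  \label{thBounded}
  There are an irreducible transform and a constant $C$, both
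  depending on the source, such that
  \[
    P(U_n\ge x)\le C/\log x\qquad\text{for all }n,x\ge2.
  \]
  \emph{Remark:} By (\ref{Root}) and (\ref{Typical}), both grammars
  have $\Omega(\sqrt{n/\log n})$ nonterminals with probability tending
  to one. By Theorem \ref{thTail}, the exponent of $\log x$ is optimal.
\end{theorem}
\begin{IEEEproof}
  Since $U_n\le n$, it suffices to consider large $n$ and $x\le n$.
  Assign to each string of length $n$ an integer
  $t\in[0.65\log n,0.7\log n]$ so that every value has probability
  $O(1/\log n)$. This is possible because each string has probability
  at most $e^{-an}$.

  \emph{Secondary rules.} Put $d:=2500b$ and $u_j:=2^{-j}t-3d/2$, so
  that $u_j=2u_{j+1}+3d/2$. Let $j^*$ be the last index with $u_j>b$.
  For $0\le j<j^*$, let band $B_j$ consist of the words of
  $\bar T_{u_j+d}$ of weight at least $u_j$. Their weights are within
  $2d$ of $2^{-j}t$. Let $B_{j^*}$ consist of all nonempty words of
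  $\bar T_{u_{j^*}+d}$. Their weights are at most $3d$. The bands are
  disjoint, and $B_j$ contains all words of weight in $[u_j,u_j+d]$.

  The vocabulary consists of all words of length at least two in the
  bands. If $w\in B_j$ has its parent in $B_j$, define $w$ as the
  parent followed by a letter. Otherwise $j<j^*$ and $w\in T_{u_j}$,
  and we use rule $w\to w'w''$ with $w'\in T_{u_{j+1}+d}$. The weight
  of $w''$ is within $b$ of $u_{j+1}+d/2$, so both parts lie in
  $B_{j+1}$. Each inner node of a band is used by its $D$ children.
  Each leaf of $B_{j+1}$ is a prefix of at least two words of
  $T_{u_j}$ and is used by them. It remains to use the leaves of $B_0$
  twice.

  \emph{The start rule.} Cut $X_{1:n}$ into cells of length
  $\lceil\log^3n\rceil$, adding the remainder to the last cell. With
  probability $1-O(n^{-0.1})$, the following hold:
  \begin{enumerate}
  \item[(a)] for every possible $t$, each leaf of $B_0$ begins at
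    least two cells,
  \item[(b)] no word of $T_{1.2\log n}$ occurs seven times.
  \end{enumerate}
  For (a), observe that the cells are independent and each leaf has
  probability $\Omega(n^{-0.7})$. For (b), two overlapping occurrences
  have probability $O(n^{-0.2}\log n)$ by Lemma \ref{lemRepeat},
  whereas seven disjoint ones have probability at most $n^7n^{-7.2}$.
  If (a) or (b) fails, output any irreducible grammar.

  Otherwise make the leaf of $B_0$ that begins each cell a phrase.
  Divide the remaining weight of the cell into equal parts of size
  $u_0+d/2+o(1)$. For each inner division point, allow all cuts within
  weight $d/5$ of it. There are at least $1000$ of them, and every
  choice gives phrases in $B_0$. All digrams are free and their cores
  have weight at least $2u_0\ge1.2\log n$. By (b) and Lemma
  \ref{lemCuts}, the digrams can be made distinct. They are heavier
  than all vocabulary words, and the digrams of secondary rules spell
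  distinct vocabulary words. Together with (a), this proves
  irreducibility.

  \emph{Common words.} Suppose that both samples satisfy (a) and (b),
  have parameters $t$ and $t'$, and share a word of weight at least
  $y\ge20d$. Its weight is within $2d$ of some $2^{-j}t$ and some
  $2^{-j'}t'$. Since $13/14\le t/t'\le14/13$, we must have $j=j'$.
  Hence $|t-t'|\le4d2^j=O(y^{-1}\log n)$. The parameters are
  independent, so this has probability $O(1/y+1/\log n)$. By
  (\ref{Count}), $U_n\ge x$ implies a common word of weight at least
  $y=\log(x/3)-b$. This proves the claim for $x$ above a constant, and
  smaller $x$ are covered by increasing $C$.
\end{IEEEproof}

\section{Conclusion}
\label{secConclusion}

For memoryless sources, irreducibility alone forces an expected common
vocabulary of order at least $\sqrt{n/\log n}$, which is the order
anticipated in \cite{D07}. The proportionality from which that order
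was to follow holds in expectation for the shortest grammars and fails
for general irreducible transforms. Theorems \ref{thMean} and
\ref{thSharp} give the exact replacement up to constant factors.

Our estimate of the excess length concerns the Yang-Kieffer length of
the shortest grammars. It does not determine the excess length after
encoding by a prefix-free local encoder. Two further questions remain.
One is where source-independent algorithms, such as the longest
matching transform, lie between the bound (\ref{Main}) and
$M_n\asymp V_n$. The other is the best constant in (\ref{Root}) for
random strings.

\end{document}
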